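# A short termination proof for the one-phase interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-phase interior point method of Hinder and Ye stops after finitely many iterations with a first-order certificate of local optimality, local infeasibility or unboundedness. Their proof establishes uniform Lipschitz and second-order Taylor bounds on a level set and carries them through the line search. We give a short, self-contained proof that replaces these bounds with one first-order expansion at one limit point. It covers twice continuously differentiable problems, the setting that the original argument tacitly uses, and more generally all problems with locally bounded second derivatives. An example in one variable shows that twice differentiability alone is not enough.

## 1 Introduction

We study an algorithm for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad a(x)\le 0, \tag{1}$$

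in which $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$ are twice differentiable. We assume neither convexity, nor feasibility, nor a constraint qualification.

For linear programs, the interior point methods (IPMs) of Lustig [9] and Mehrotra [10] pursue feasibility and optimality together from an infeasible start. Wächter and Biegler [12] found that many nonlinear versions of these methods can stall at points that certify nothing. The usual remedies are a restoration phase [13] or a penalty term [3]. Hinder and Ye [6] avoid both. Their method ties the constraint residual to the barrier parameter $\mu$. It takes *aggressive* steps, which reduce $\mu$, and *stabilization* steps, which reduce a merit function at fixed $\mu$. Their main theorem [6, Theorem 6] says that the method terminates.

Most of their proof concerns the stabilization steps [6, Appendix A.2]. They construct compact level sets, prove two uniform second-order Taylor bounds and a uniform lower bound on the residuals there, and combine these in a chain of estimates for the step size. We know of no other proof of the theorem, although we have not compared with the thesis [5]. Hinder and Ye [7] and Hamad and Hinder [4] later obtained iteration bounds, but for different barrier methods and under Lipschitz assumptions.

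Our contribution is a proof without these estimates. In an infinite run the iterates $x^k$ are bounded and $\mu^k$ converges, which leaves three possibilities.

- There are infinitely many aggressive steps and $\mu^k\to0$. Then the optimality test is eventually passed.
- There are infinitely many aggressive steps and $\lim\mu^k>0$. Then the multipliers diverge and the infeasibility test is eventually passed.
- All late steps are stabilization steps. Then we attempt a step *from a limit point of the iterates*. Some step size is strictly acceptable there, so the same step size is acceptable nearby. The merit function therefore drops by a fixed amount infinitely often, which is impossible.

The principle behind the third case is classical. It goes back to Zangwill [15] and Polak [11], and is familiar from the analysis of the Armijo rule [1], [2, Proposition 1.2.1]. That a centering direction points into the neighborhood of the central path is standard in linear programming [14, Chapter 5]. The division by type of step, the role of the weighted sum of the multipliers, and the use of heavy regularization to make an aggressive step succeed all come from [6]. No result of these works is assumed below.

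One hypothesis needs comment. The theorem in [6] is stated for twice differentiable functions, but its proof bounds the second derivatives on compact sets by treating them as continuous [6, Appendix A.2.1]. Without some such condition the statement is false (Observation 5). We keep the hypotheses of [6] and show that a run can be infinite only if the second derivatives tend to infinity along its bounded iterates. Termination for twice continuously differentiable problems follows at once.

Section 2 states the algorithm and corrects three slips in its printed description. Section 3 proves the theorem, and Section 4 notes two extensions. The appendices contain the check that each step exists and the counterexample.

**Notation.** We write $S=\operatorname{diag}(s)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. The $m\times n$ Jacobian of $a$ is $\nabla a$, and all gradients and Hessians are taken in $x$. Vector inequalities hold componentwise. A minimum over an empty set is $+\infty$.

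## 2 The simple one-phase algorithm

Fix a vector $w\ge0$ and parameters $\beta_1,\dots,\beta_4\in(0,1)$ with $\beta_2<\beta_3$. Call $(\mu,x,s,y)$ *admissible* if

$$\mu,s,y>0,\qquad \frac{s_iy_i}{\mu}\in[\beta_2,1/\beta_2]\ \text{ for all } i,\qquad a(x)+s=\mu w. \tag{2}$$

Every iterate will be admissible. The modified Lagrangian, the shifted barrier and the merit function are

$$
\begin{aligned}
\mathcal L_\mu(x,y)&=f(x)+(y-\mu\beta_1e)^Ta(x),\\
\psi_\mu(x)&=f(x)-\mu\sum_i\big(\beta_1a_i(x)+\log(\mu w_i-a_i(x))\big),\\
\phi_\mu(x,s,y)&=\psi_\mu(x)+\|Sy-\mu e\|_\infty^3/\mu^2 .
\end{aligned}
$$

At an admissible point, $\nabla\psi_\mu(x)=\nabla\mathcal L_\mu(x,\mu S^{-1}e)$.

### 2.1 Direction computation

Put

$$\mathcal M=\nabla^2\mathcal L_\mu(x,y)+\nabla a(x)^TYS^{-1}\nabla a(x),\qquad \delta_{\min}=\max\{0,\ \mu-2\lambda_{\min}(\mathcal M)\}.$$

The least eigenvalue of $\mathcal M+\delta_{\min}I$ is $\max\{\lambda_{\min}(\mathcal M),\,\mu-\lambda_{\min}(\mathcal M)\}$, which is at least $\mu/2$.

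Given $\gamma\in\{0,1\}$ and $\delta\ge0$ with $\mathcal M+\delta I$ positive definite, the direction is defined by

$$(\mathcal M+\delta I)d_x=-\nabla\mathcal L_{\gamma\mu}\big(x,\ \mu S^{-1}(\gamma e+(1-\gamma)Yw)\big), \tag{3a}$$

$$d_s=-(1-\gamma)\mu w-\nabla a(x)d_x, \tag{3b}$$

$$Sd_y+Yd_s=\gamma\mu e-Sy. \tag{3c}$$

This is the Newton system [6, (12)] with $d_s$ and $d_y$ eliminated from the first row. For $\gamma=1$ the right side of (3a) is $-\nabla\psi_\mu(x)$.

### 2.2 Updating the iterates

Step sizes $\alpha_P,\alpha_D\in[0,1]$ give the trial point

$$\mu^+=(1-(1-\gamma)\alpha_P)\mu,\quad x^+=x+\alpha_Pd_x,\quad s^+=\mu^+w-a(x^+),\quad y^+=y+\alpha_Dd_y. \tag{4}$$

The trial point satisfies the equation in (2) by construction, so only the inequalities need checking.

### 2.3 Termination criteria

Let $\sigma(y)=100/\max\{100,\|y\|_\infty\}$, so that $\sigma(y)\le1$. The tests for optimality, infeasibility and unboundedness are, in that order,

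$$\max\big\{\sigma(y)\|\nabla\mathcal L_0(x,y)\|_\infty,\ \sigma(y)\|Sy\|_\infty,\ \|a(x)+s\|_\infty\big\}\le\epsilon_{\rm opt}, \tag{5}$$

$$a(x)^Ty>0,\qquad \frac{\|\nabla a(x)^Ty\|_1}{a(x)^Ty}\le\epsilon_{\rm far},\qquad \frac{\|\nabla a(x)^Ty\|_1+s^Ty}{\|y\|_1}\le\epsilon_{\rm inf}, \tag{6}$$

$$\|x\|_\infty\ge1/\epsilon_{\rm unbd}. \tag{7}$$

### 2.4 The algorithm

The type of step is decided by the switching test

$$\sigma(y)\|\nabla\mathcal L_\mu(x,y)\|_\infty\le\mu, \tag{8a}$$

$$\|\nabla\mathcal L_\mu(x,y)\|_1\le\|\nabla\mathcal L_\mu(x,0)\|_1+s^Ty, \tag{8b}$$

$$s_iy_i/\mu\in[\beta_3,1/\beta_3]\ \text{ for all } i. \tag{8c}$$

> **Algorithm 1** (Hinder and Ye [6, Algorithms 1–3]). Start at an admissible point and repeat:
>
> 1. Stop if (5), (6) or (7) holds.
> 2. If (8) holds, take a successful aggressive step. Use $\delta=0$ if $\delta_{\min}=0$ and this choice succeeds. Otherwise use any $\delta$ large enough for success.
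> 3. If (8) fails, take a stabilization step instead.

**Aggressive steps.** These use $\gamma=0$ and a cap $\bar\alpha\in[\min\{1/2,\mu\},1)$. The step size $\alpha_P$ is the largest number in $[0,\bar\alpha]$ for which some $\alpha_D\in[0,1]$ makes (4) admissible, and $\alpha_D$ is the largest such value. The step *succeeds* if $\alpha_P\ge\min\{\theta,\bar\alpha\}$, where

$$\theta=\min\Big\{\frac12,\ \frac{1-\rho}{2\mu}\min_{i:\,w_i>0}\frac{s_i}{w_i}\Big\},\qquad \rho=\frac{\beta_2}{\beta_3}. \tag{9}$$

**Stabilization steps.** These use $\gamma=1$ and $\delta=\delta_{\min}$. Define

$$\Delta=-\tfrac12\nabla\psi_\mu(x)^Td_x+\|Sy-\mu e\|_\infty^3/\mu^2.$$

By (3a) we have $\Delta\ge0$, with equality only if $\nabla\psi_\mu(x)=0$ and $Sy=\mu e$. The step size $\alpha_P=\alpha_D=\alpha$ is the largest number in $[0,1]$ for which (4) is admissible and

$$\phi_\mu(x^+,s^+,y^+)-\phi_\mu(x,s,y)\le-\beta_4\big(\alpha\Delta+\tfrac14\alpha^2\delta\|d_x\|_2^2\big). \tag{10}$$

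**Corrections to the printed description.** Our statement departs from the text of [6] in three places.

1. The test [6, (19)] has $1/\|x\|_\infty$ on its left side. The discussion and proofs there use it in the form (7).
2. The formula [6, (10a)] for $d_y$ has the opposite sign to the Newton system from which it is derived. We follow the Newton system.
3. In [6] the cap is $\min\{1/2,\mu\}$ and success means $\alpha_P\ge\theta$. No step meets both requirements when $\mu<\theta$, for instance when $w=0$ and $\mu<1/2$. Our formulation covers both natural repairs. The choice $\bar\alpha=\min\{1/2,\mu\}$ keeps the printed cap and reproduces the printed step whenever that step exists. Any $\bar\alpha\ge1/2$ keeps the printed success test.

## 3 Global convergence proof

We work under the hypotheses of [6].

**Assumption 1.** Both $f$ and $a$ are twice differentiable at every point of $\mathbb R^n$.

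**Assumption 2.** We have $w\ge0$, $\epsilon_{\rm opt}>0$, $0<\beta_2<\beta_3<1$, and $\beta_1,\beta_4,\epsilon_{\rm far},\epsilon_{\rm inf},\epsilon_{\rm unbd}\in(0,1)$.

Denote the iterates by $(\mu^k,x^k,s^k,y^k)$. In an infinite run, (7) never holds, so $x^k$ is bounded. Also $\mu^k$ is nonincreasing, so it converges. By continuity and (2), the sequences

$$f(x^k),\quad a(x^k),\quad \nabla f(x^k),\quad \nabla a(x^k),\quad s^k,\quad (s^k)^Ty^k\qquad\text{are bounded.} \tag{11}$$

### 3.1 Convergence of aggressive steps

The first lemma says that the algorithm can always take its next step. Its proof is a direct computation, given in Appendix A.

**Lemma 1.** *Under Assumptions 1 and 2, the largest step sizes in Section 2.4 exist at every admissible point. If (8c) also holds, the aggressive step succeeds for all sufficiently large $\delta$.*

**Lemma 2.** *Under Assumptions 1 and 2, every run has finitely many aggressive steps.*

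*Proof.* Suppose there are infinitely many. We take limits along the iterates at which they start, and omit the index $k$. Each of these iterates satisfies (8).

If $\mu\to0$, then (8a), (2) and (11) show that

$$\sigma(y)\|\nabla\mathcal L_0(x,y)\|_\infty\le\mu+\mu\beta_1\|\nabla a(x)^Te\|_\infty\to0,\qquad Sy\to0,\qquad a(x)+s=\mu w\to0 .$$

So (5) eventually holds and the run stops, a contradiction.

Otherwise $\mu$ has a positive limit. A successful step has $\alpha_P\ge\min\{\theta,\mu\}$, and $\alpha_P=1-\mu^+/\mu\to0$. Hence $\theta\to0$, which by (9) means that $\max_iw_i/s_i\to\infty$. By (2) and (11),

$$w^Ty\ge\beta_2\mu\max_i\frac{w_i}{s_i}\to\infty,\qquad\text{so}\qquad \|y\|_1\to\infty\quad\text{and}\quad a(x)^Ty=\mu w^Ty-s^Ty\to\infty .$$

Thus both denominators in (6) tend to infinity. Both numerators are bounded, because (8b) gives

$$\|\nabla a(x)^Ty\|_1=\|\nabla\mathcal L_\mu(x,y)-\nabla\mathcal L_\mu(x,0)\|_1\le2\|\nabla\mathcal L_\mu(x,0)\|_1+s^Ty .$$

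So (6) eventually holds, again a contradiction. ∎

### 3.2 Convergence of stabilization steps

Let $h(x)=\|\nabla^2f(x)\|_2+\sum_i\|\nabla^2a_i(x)\|_2$. The proof of the next lemma replaces all of [6, Appendix A.2].

**Lemma 3.** *Under Assumptions 1 and 2, an infinite run with finitely many aggressive steps has $h(x^k)\to\infty$.*

*Proof.* After discarding some initial iterations, every step is a stabilization step and $\mu$ is constant. Suppose that $h(x^k)$ is bounded along a subsequence.

*A limit point.* By (11), each term of $\phi_\mu$ is bounded below along the run. By (10), the values of $\phi_\mu$ are nonincreasing. Hence these values converge, and each term $-\mu\log s_i^k$ is bounded above. So $s_i^k$, and by (2) also $y_i^k$, stays in a compact subset of $(0,\infty)$. The matrices $\mathcal M^k$ are then bounded along our subsequence. Along a further subsequence,

$$(x^k,s^k,y^k,\mathcal M^k)\to(x,s,y,\mathcal M),\qquad\text{with }(\mu,x,s,y)\text{ admissible.}$$

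Regard $\mathcal M$ as an independent symmetric matrix variable. Since $\mathcal M+\delta_{\min}I\succeq(\mu/2)I$, the quantities $\delta_{\min},d_x,d_s,d_y,\Delta$ of a stabilization step are continuous functions of $(x,s,y,\mathcal M)$. From now on, symbols without an index denote their values at the limit.

*At the limit, $\Delta>0$.* Otherwise $Sy=\mu e$ and $\nabla\mathcal L_\mu(x,y)=\nabla\psi_\mu(x)=0$. Every inequality in (8) is then strict, except that (8b) is an identity when $m=0$. So (8) holds at late iterates of the subsequence, although these take stabilization steps.

*A step from the limit.* Form the trial point (4) at the limit with $\alpha_P=\alpha_D=\alpha\downarrow0$. By (3b) we have $s^+=s+\alpha d_s+o(\alpha)$, and then (3c) gives

$$S^+y^+=(1-\alpha)Sy+\alpha\mu e+o(\alpha). \tag{12}$$

This expansion settles both acceptance conditions. First,

$$\beta_2+\alpha(1-\beta_2)+o(\alpha)\ \le\ \frac{s_i^+y_i^+}{\mu}\ \le\ \frac1{\beta_2}-\alpha\Big(\frac1{\beta_2}-1\Big)+o(\alpha).$$

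Second, $\|S^+y^+-\mu e\|_\infty=(1-\alpha)\|Sy-\mu e\|_\infty+o(\alpha)$, so

$$\phi_\mu(x^+,s^+,y^+)-\phi_\mu(x,s,y)=\alpha\Big(\nabla\psi_\mu(x)^Td_x-\frac{3\|Sy-\mu e\|_\infty^3}{\mu^2}\Big)+o(\alpha)\le-2\alpha\Delta+o(\alpha).$$

The right side of (10) is $-\beta_4\alpha\Delta+o(\alpha)$. Since $\Delta>0$, $\beta_2,\beta_4<1$ and $s,y>0$, we can fix one $\alpha\in(0,1]$ whose trial point satisfies (10) and all the inequalities in (2) *strictly*.

By continuity, this same $\alpha$ is acceptable at every late iterate of the subsequence. The step size taken there is therefore at least $\alpha$, and by (10) the step lowers $\phi_\mu$ by at least $\beta_4\alpha\Delta^k$. As $\Delta^k\to\Delta>0$, this contradicts the convergence of the values of $\phi_\mu$. ∎

The argument includes the check that the trial point remains admissible, which is omitted in [6, Appendix A.2.2].

### 3.3 Main result

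**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 is well defined, and in any infinite run $x^k$ is bounded while $h(x^k)\to\infty$. In particular, if the second derivatives of $f$ and $a$ are continuous, or merely locally bounded, then the algorithm stops after finitely many iterations at a point satisfying (5), (6) or (7).*

*Proof.* Every step exists by Lemma 1. An infinite run has bounded $x^k$ because (7) never holds. It has finitely many aggressive steps by Lemma 2, so $h(x^k)\to\infty$ by Lemma 3. A locally bounded function on $\mathbb R^n$ cannot tend to infinity along a bounded sequence. ∎

The exceptional behavior does occur, so the condition on the second derivatives cannot be dropped.

**Observation 5.** *There is a problem with $n=m=1$, satisfying Assumptions 1 and 2, on which Algorithm 1 never stops.*

Appendix B gives the example. That unbounded curvature can obstruct Newton-type methods is well known; see Leconte and Orban [8] for its effect on trust-region methods.

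## 4 Conclusion and avenues for improvement

Termination of the one-phase method follows from two monotone quantities: $\mu$ for the aggressive steps and $\phi_\mu$ for the stabilization steps. The only expansion needed is of first order and is made at a single point. Two extensions follow from the same proof.

First, second derivatives served only to give the matrices $\mathcal M^k$ a convergent subsequence. The algorithm therefore terminates for continuously differentiable $f$ and $a$ if $\nabla^2\mathcal L_\mu$ is replaced by any bounded sequence of symmetric matrices.

Second, the proof of Lemma 3 shows that $\Delta>0$ wherever (8) fails, and that *all* small positive step sizes are strictly acceptable wherever $\Delta>0$. The stabilization step may therefore backtrack from $\alpha=1$ instead of finding the largest acceptable step size. In the proof, one fixes $\alpha$ to be a power of the backtracking factor.

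Like the original proof, ours gives no explicit iteration bound and does not cover the practical variant in [6, Section 4]. It would be interesting to know whether the bounds of [4, 7] have analogues for the one-phase method.

## References

[1] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 16:1–3, 1966.

[2] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

[3] F. E. Curtis. A penalty-interior-point algorithm for nonlinear constrained optimization. *Math. Program. Comput.*, 4:181–209, 2012.

[4] F. Hamad and O. Hinder. An adaptive interior-point method with backtracking line search for convex constrained optimization. arXiv:2607.12318, 2026.

[5] O. Hinder. *Principled Algorithms for Finding Local Minima*. PhD thesis, Stanford University, 2019.

[6] O. Hinder and Y. Ye. A one-phase interior point method for nonconvex optimization. arXiv:1801.03072, 2018.

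[7] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

[8] G. Leconte and D. Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

[9] I. J. Lustig. Feasibility issues in a primal-dual interior-point method for linear programming. *Math. Program.*, 49:145–162, 1990.

[10] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM J. Optim.*, 2:575–601, 1992.

[11] E. Polak. On the convergence of optimization algorithms. *Revue française d'informatique et de recherche opérationnelle, Série rouge*, 3(R1):17–34, 1969.

[12] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88:565–574, 2000.

[13] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math. Program.*, 106:25–57, 2006.

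[14] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, 1997.

[15] W. I. Zangwill. Convergence conditions for nonlinear programming algorithms. *Management Science*, 16:1–13, 1969.

## A Proof of Lemma 1

Over the allowed step sizes, $\mu^+$ is bounded away from zero. Given the bounds on $s_i^+y_i^+/\mu^+$, the condition $s^+,y^+>0$ is equivalent to $s^+,y^+\ge0$. So the step sizes with an admissible trial point form a compact set, which contains zero. For a stabilization step, (10) is a closed condition on this set and holds at zero. Hence the largest step sizes exist.

Now assume (8c), and consider the aggressive trial point with $\alpha_P=\alpha_D=\alpha:=\min\{\theta,\bar\alpha\}$. It suffices to show that this point is admissible for large $\delta$. By (9),

$$\alpha\le\tfrac12\qquad\text{and}\qquad t_i:=\alpha\mu w_i/s_i\in[0,(1-\rho)/2].$$

As $\delta\to\infty$, equations (3a) and (3b) give $d_x\to0$ and $d_s\to-\mu w$. By (4) and (3c),

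$$s_i^+\to(1-t_i)s_i>0,\qquad y_i^+\to(1-\alpha+t_i)y_i>0 .$$

Since $\mu^+=(1-\alpha)\mu$,

$$\frac{s_i^+y_i^+}{\mu^+}\to\frac{s_iy_i}{\mu}\,(1-t_i)\Big(1+\frac{t_i}{1-\alpha}\Big).$$

The factor multiplying $s_iy_i/\mu$ is at least $1-t_i>\rho$ and at most $1+2t_i\le2-\rho<1/\rho$. By (8c) and $\rho\beta_3=\beta_2$, the limit lies in the open interval $(\beta_2,1/\beta_2)$. The trial point is therefore admissible for all large $\delta$. ∎

The corresponding argument in [6, Appendix A.1.1] takes $\alpha_D=0$ and divides by $\mu$ rather than $\mu^+$. Taking $\alpha_D=\alpha_P$ accounts for the decrease in $\mu$.

## B Proof of Observation 5

Take $a(x)\equiv-1$, $w=0$, $\epsilon_{\rm opt}<1$, and any other parameters allowed by Assumption 2. Put $P(u)=2\pi(2u^3+3u^2)$ and

$$f(x)=12\pi x-\int_0^x t^2\sin P(1/t)\,dt,$$

where the integrand is $0$ at $t=0$. Since $|f'(x)-12\pi|\le x^2$, we have $f''(0)=0$. For $x\ne0$,

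$$f''(x)=P'(1/x)\cos P(1/x)-2x\sin P(1/x).$$

So Assumption 1 holds. For each integer $j\ge1$, the number $P(j)$ is a multiple of $2\pi$, and therefore

$$f'(1/j)=12\pi,\qquad f''(1/j)=12\pi j(j+1).$$

Consider the admissible point $(\mu,x,s,y)=(1,1/j,1,1)$. No termination test holds there, because $\sigma(y)sy=1$, $a(x)y=-1$ and $|x|\le1$. Test (8a) fails because $12\pi>1$. The algorithm thus takes a stabilization step, with

$$\delta=0,\qquad d_x=-\frac1{j(j+1)},\qquad d_s=d_y=0,\qquad \Delta=6\pi|d_x| .$$

Along this step $\phi_\mu=f+\beta_1$, and $f'\ge12\pi-1>6\pi$ on $(0,1]$. The unit step is admissible and lowers $\phi_\mu$ by more than $\Delta$, so it satisfies (10). The next iterate is $(1,1/(j+1),1,1)$. Started at $j=1$, the algorithm runs forever. ∎

The example does not depend on the corrections in Section 2.4. It has $d_y=0$ and no aggressive steps. Translating it by one unit puts the iterates in $(1,2]$, where the printed form of (7) never holds.
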